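\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem*{AssA}{Assumption A}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\MES}{MES}
\DeclareMathOperator{\MME}{MME}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Risk contagion under dynamic conditional correlation}
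\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extreme value estimators of the Marginal Expected Shortfall (MES) extrapolate a power law whose exponent is read off from a marginal tail or from a joint tail. We determine the true behavior of the MES for the stationary DCC-GARCH process, the standard model for the equity returns to which these estimators are applied. The losses are asymptotically tail independent, even for a range of Student innovations. One spectral quantity decides whether the MES converges, grows logarithmically or grows like a power. In each regime we obtain an expansion with a positive leading constant and a polynomially small remainder. In the power regime the exponent is strictly smaller than the one used under tail dependence. Apart from tangency cases, it is strictly larger than those predicted by hidden regular variation. We also treat the Marginal Mean Excess and conditioning on the total loss of a system of any dimension. Finally, we estimate the MES from one trajectory, without fitting the model or knowing the regime, with polynomially small relative error down to levels $\exp(-n^{\delta})$.
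\end{abstract}

\noindent\textbf{AMS subject classifications:} Primary 60G70, 62G32; secondary 62M10, 91G70.\\
\textbf{Keywords:} asymptotic tail independence, DCC-GARCH, expected shortfall, hidden regular variation, Mellin transform, systemic risk, transfer operator.

\section{Introduction}

Losses on financial assets have heavy tails, and large losses of two assets often coincide so rarely that the pair is asymptotically tail independent. Das and Fasen \cite{DF} showed that this does not rule out contagion: the expected loss of one asset, given that the other is in distress, can still be unbounded. They considered two measures. Let $Z_1,Z_2$ be non-negative losses with $\E Z_1<\infty$, and let $t_p=\VaR_{1-p}(Z_2)$ be the $(1-p)$-quantile of $Z_2$.

\begin{Definition}[Marginal Expected Shortfall]
$\MES(p)=\E[Z_1\mid Z_2>t_p]$.
\end{Definition}

\begin{Definition}[Marginal Mean Excess]
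$\MME(p)=\E[(Z_1-t_p)_+\mid Z_2>t_p]$.
\end{Definition}

In applications $Z_1$ belongs to an institution, $Z_2$ belongs to the market, and few or no observations reach the level $p$. One then extrapolates a power law $\MES(p)\approx cp^{-\vartheta}$, so that everything depends on the exponent. If $Z_i$ has tail index $\alpha_i$, three values are in use:
\begin{equation}\label{eq:three}
\frac1{\alpha_1},\qquad \frac{1+\alpha_2-\alpha_0}{\alpha_2},\qquad 1+\frac1{\alpha_1}-\frac1\eta .
\end{equation}
The first is due to Cai, Einmahl, de Haan and Zhou \cite{CEHZ} and assumes tail dependence. The second is that of \cite{DF}, where $\alpha_0$ is the index of hidden regular variation; see also \cite{DF2}. The third is due to Cai and Musta \cite{CM}, where $\eta$ is the coefficient of Ledford and Tawn \cite{LT}. Kulik and Soulier \cite{KS} study the MES under a conditional extreme value model. All these results take a limit relation and an integrability condition as hypotheses.

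The estimators of \cite{CEHZ,DF} are applied to daily equity returns. The standard model for such data is the Dynamic Conditional Correlation (DCC) GARCH process of Engle \cite{Engle}. With the asymmetric volatilities of \cite{GJR}, it is also the model from which Brownlees and Engle \cite{BE} compute their systemic risk forecasts. It is therefore natural to ask which exponent in \eqref{eq:three} is correct for its stationary law, since that law is what an extreme value estimator sees.

The closest earlier work concerns constant correlations (CCC), where the volatilities solve a recurrence equation with iid diagonal coefficients. Its marginal tails are given by the theorem of Kesten and Goldie \cite{Kesten,Goldie}. Asymptotic independence was proved by Mentemeier and Wintenberger \cite{MW} and by Damek \cite{Damek}. Damek and Mentemeier \cite{DM} proved hidden regular variation, with a factor $(\log t)^{-1/2}$, along the curve on which both components are equally extreme. This does not determine the MES. For DCC, conditions for stationarity and moments are given in \cite{FM}. We know of no earlier asymptotics for the MES in either model.

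We show that in general none of the three exponents is correct. Let $A_{i,n}$ be the random factor by which a large volatility of asset $i$ is multiplied on day $n$. Let $\lambda(x,w)$ be the geometric growth rate of $\E\prod_{l<n}A_{1,l}^xA_{2,l}^w$; it is defined precisely in Section \ref{sec:prelim}. Our main result, Theorem \ref{thm:MES}, states that as $p\downarrow0$,
\[
\MES(p)=\begin{cases}
c+O(p^\delta), & \lambda(1,\alpha_2)<1,\\
c\log(1/p)+c'+O(p^\delta), & \lambda(1,\alpha_2)=1,\\
c\,p^{-\vartheta}\,(1+O(p^\delta)), & \lambda(1,\alpha_2)>1,
\end{cases}
\]
where $c,\delta>0$ and $\vartheta\in(0,1)$ solves
\[
\lambda\bigl(1,\alpha_2(1-\vartheta)\bigr)=1 .
\]
In the third regime the first exponent in \eqref{eq:three} is always too large. Each of the other two is too small, except in one tangency case. Extrapolation based on hidden regular variation thus understates the risk by a power of $p$, and it can indicate no contagion when the MES is unbounded.

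The proof continues a two-variable Mellin transform past its domain of convergence. Its starting point is the identity behind Goldie's implicit renewal theory \cite{Goldie}. Mellin transforms were applied to recurrence equations in \cite{dCLNP}, and the use of Landau's theorem to prove positivity of tail constants appears in \cite{BDGHU}. Scalar equations with Markov coefficients are treated in \cite{Roit,Coll}, and tilted kernels on weighted spaces in \cite{KM}. Here the correlations form a degenerate Markov chain on a non-compact cone, driven by the same shocks as the volatilities. Moreover, the transform has two polar curves, and the transition occurs where they cross.

Section \ref{sec:prelim} contains the model, the assumptions and the analytic tools. Section \ref{sec:asy} gives the asymptotics of the two risk measures, followed by examples. Estimation is the subject of Section \ref{sec:est}, and Section \ref{sec:concl} concludes.

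We write $e_i$ for the unit vectors of $\R^d$ and $u^s=\prod_iu_i^{s_i}$, omitting factors with $s_i=0$. The positive constants $c,C,\delta$ depend on the model and may change from line to line.

\section{Preliminaries}\label{sec:prelim}

\subsection{The model}

Let $d\ge2$ and let $(\xi_n)_{n\in\mathbb Z}$ be iid vectors in $\R^d$. For a positive definite matrix $q$ put $R(q)=(q_{ij}/\sqrt{q_{ii}q_{jj}})_{i,j}$. Let $L$ be a continuous function with $L(q)L(q)^\top=R(q)$, such as the Cholesky factor or the symmetric root. The DCC-GARCH model is
\begin{equation}\label{eq:model}
\begin{aligned}
\varepsilon_n&=L(Q_n)\xi_n, & Q_{n+1}&=\Omega+a\,\varepsilon_n\varepsilon_n^\top+b\,Q_n,\\
\sigma_{i,n+1}^2&=\omega_i+A_{i,n}^2\sigma_{i,n}^2,\qquad & A_{i,n}^2&=b_i+a_i^+(\varepsilon_{i,n})_+^2+a_i^-(-\varepsilon_{i,n})_+^2 .
\end{aligned}
\end{equation}
Here $\Omega$ is positive definite, $a\ge0$, $b,b_i\in(0,1)$ and $\omega_i,a_i^\pm>0$. The negative return of asset $i$ is $\sigma_{i,n}\varepsilon_{i,n}$, and its loss is
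\[
Z_{i,n}=\sigma_{i,n}(\varepsilon_{i,n})_+ .
\]
A missing time index means time $0$. Put $Q_*=\Omega/(1-b)$. The chain $(Q_n)$ lives on the closed set $\cQ=\{q:q-Q_*\text{ is positive semidefinite}\}$. In the CCC case $a=0$ we take $\cQ=\{Q_*\}$ instead. We write $\E_q$ for the expectation given $Q_0=q$.

\subsection{Assumptions}

Given $m>0$, let $V(q)=1+(\tr q)^m$. Let $\cB$ be the Banach space of continuous complex functions on $\cQ$ with $\|f\|=\sup|f|/V<\infty$. For $s\in\mathbb C^d$ define
\[
P_sf(q)=\E_q[A^sf(Q_1)] .
\]
For real $s$, let $\lambda(s)$ be the spectral radius of $P_s$ on $\cB$, and put $\Lambda=\log\lambda$.

\begin{AssA}
There are $m,\bar s>0$ and $\gamma>\bar s+2m$ such that the following hold.
\begin{enumerate}
\item[(A1)] $\xi$ has a positive smooth density $f_\xi$ with $|\partial^kf_\xi(u)|\le C_k(1+|u|)^{-\gamma-d-|k|}$ for every multi-index $k$.
\item[(A2)] $b^m\sup\{\E_q[A^s]:q\in\cQ,\ s\in[0,\infty)^d,\ \sum_is_i\le\bar s\}<1$.
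\item[(A3)] For each $i$ there is $\alpha_i\in(1,\bar s-1)$ with $\lambda(\alpha_ie_i)=1$.
\end{enumerate}
\end{AssA}

Assumption A is in force throughout. We call the innovations \emph{light-tailed} if (A1) holds for every $\gamma$. In that case (A2) holds for any $\bar s$ and all large $m$. For Gaussian innovations the whole assumption reduces to $\E A_i<1$ for all $i$; see Example \ref{ex:t}, which also covers Student innovations.

Since $A_i\ge\sqrt{b_i}$, we can fix $\varrho<1$ and $\delta_0>0$ such that $b^m\E_q[A^s]\le\varrho$ for all $q$ and all $s$ in the open convex set
\[
\Gamma=\Bigl\{s\in\R^d:\min_is_i>-\delta_0,\ \sum_i(s_i)_+<\bar s\Bigr\}.
\]

\subsection{Transfer operators and moments}

\begin{Lemma}\label{lem:spec}
Let $N=d+1$, $s\in\Gamma$ and $y\in\R^d$.
\begin{enumerate}
\item[(a)] The operators $P_{s+\ii y}$ are bounded and depend holomorphically on $s+\ii y$. Moreover, $\|P^n_{s+\ii y}\|\le\|P_s^n\|$, the function $\Lambda$ is convex, and $\lambda(0)=1$.
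\item[(b)] $\limsup_{|y|\to\infty}\|P^N_{s+\ii y}\|\le\varrho^N$, locally uniformly in $s$.
\item[(c)] Suppose $\lambda(s)>\varrho$. Then $\lambda(s)$ is an algebraically simple eigenvalue of $P_s$, and the rest of the spectrum lies in a smaller disc. The eigenfunction $h_s$ is positive. The eigenfunctional $\nu_s$, normalized by $\nu_s(h_s)=1$, satisfies $\nu_s(f)>0$ for all non-zero $f\ge0$. For $y\ne0$ the spectral radius of $P_{s+\ii y}$ is less than $\lambda(s)$. The Hessian of $\Lambda$ at $s$ is positive definite.
\item[(d)] If $s\ne s'$ are points of $\Gamma$ with $\lambda(s),\lambda(s')\le1$, then $\lambda<1$ on the open segment between them.
\end{enumerate}
\end{Lemma}

By (c), $\lambda(s)=\lim_n(P_s^n1(q))^{1/n}$ whenever $\lambda(s)>\varrho$. In particular, whether $\lambda(s)$ is smaller than, equal to or larger than $1$ does not depend on $m$. By analytic perturbation theory \cite[Chapter VII]{Kato}, the eigenvalue and its projection extend holomorphically to a complex neighborhood of such an $s$.

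\begin{proof}
\textbf{Step 1.} The rows of $L(q)$ are unit vectors, so $|\varepsilon_i|\le|\xi|$. Put $S_n=(\sum_{l=0}^{n-1}\log A_{i,l})_{i\le d}$. Given $Q_0=q$,
\begin{equation}\label{eq:dom}
e^{\langle s,S_n\rangle}V(Q_n)\le C_nV(q)\prod_{l=0}^{n-1}(1+|\xi_l|)^{\bar s+2m},
\end{equation}
and the right side is integrable. This gives boundedness and holomorphy. For fixed innovations, $V(Q_n)/V(q)\to b^{mn}$ as $\tr q\to\infty$. Dominated convergence therefore yields, uniformly in $s$,
\begin{equation}\label{eq:infty}
\limsup_{\tr q\to\infty}P_s^nV(q)/V(q)\le\varrho^n .
\end{equation}
In particular, for every $\varrho'>\varrho$ there is a continuous compactly supported $\chi_0\ge0$ with
\begin{equation}\label{eq:drift}
P_sV\le\varrho'V+\chi_0 .
\end{equation}
Together with $P_01=1$ this gives $\lambda(0)=1$. Since $\|P_s^n\|=\|P_s^nV\|$, convexity follows from H\"older's inequality. This proves (a).

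\textbf{Step 2.} Let $a>0$; for $a=0$ omit $G$ below. We have
\[
Q_N=b^Nq+(1-b^N)Q_*+G,\qquad G=a\sum_{l=0}^{N-1}b^{N-1-l}\varepsilon_l\varepsilon_l^\top .
\]
We claim that the map $(\varepsilon_0,\dots,\varepsilon_{N-1})\mapsto(S_N,G)$, which does not involve $q$, is a submersion almost everywhere. Put $u^{(i)}=(\varepsilon_{i,l})_{l<N}$ and $W=\operatorname{diag}(b^{N-1-l})$. The functions $(S_N)_i$ and $G_{ij}$, $j\le i$, depend only on $u^{(1)},\dots,u^{(i)}$. Their gradients in $u^{(i)}$ are the vector $(a_i^\pm\varepsilon_{i,l}/A_{i,l}^2)_{l<N}$ and non-zero multiples of $Wu^{(j)}$, $j\le i$. For almost every $u^{(i)}$ the first vector is not parallel to $Wu^{(i)}$. Since $i+1\le N$, all $i+1$ vectors are then independent for almost every $(u^{(j)})_{j<i}$. The Jacobian is block triangular, so the claim follows.

The density of $(\varepsilon_0,\dots,\varepsilon_{N-1})$ is positive and continuous in $q$. Hence $(S_N,Q_N)$ has a density $k_q(u,q')$. By Scheff\'e's lemma and the continuity of translations, $q\mapsto k_q$ is continuous in $L^1$. The uniform integrability in \eqref{eq:dom} shows that
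\begin{equation}\label{eq:L1}
(s,q)\mapsto e^{\langle s,u\rangle}V(q')k_q(u,q')\quad\text{is continuous in }L^1 .
\end{equation}
Let $\chi:\cQ\to[0,1]$ be continuous with compact support. By \eqref{eq:L1} and the Arzel\`a--Ascoli theorem, $\chi P^N_{s+\ii y}$ is compact. Its norm tends to $0$ as $|y|\to\infty$ by the Riemann--Lebesgue lemma in $u$, which holds uniformly on compact subsets of $L^1$. By \eqref{eq:infty}, a suitable $\chi$ makes $\|(1-\chi)P^N_{s+\ii y}\|$ exceed $\varrho^N$ by as little as we wish. This proves (b). It also shows that the essential spectral radius of $P_{s+\ii y}$ is at most $\varrho$.

\textbf{Step 3.} Let $K\subset\cQ$ be compact and let $q'$ be an interior point of $\cQ$. For large $n$ and all $q\in K$, the matrix $q'-b^nq-(1-b^n)Q_*$ is positive definite. It can thus be written as $a\sum_{l<n}b^{n-1-l}\varepsilon_l\varepsilon_l^\top$. Consequently $q'$ lies in the support of $Q_n$ given $Q_0=q$. In particular, if $f\ge0$ is non-zero, then $P_s^nf>0$ on $K$ for large $n$. For $a=0$ these conclusions are trivial.

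\textbf{Step 4.} Let $\lambda=\lambda(s)>\varrho$. As $P_s$ is positive, $\lambda$ belongs to its spectrum. By Step 2 it is a pole of the resolvent. The leading Laurent coefficient is a positive operator, which provides an eigenfunction $h\ge0$ and an eigenfunctional $\nu\ge0$. Step 3 gives $h>0$. Applying $\nu$ to \eqref{eq:drift} with $\varrho'<\lambda$ gives $\nu(\chi_0)>0$. Step 3 then shows that $\nu(f)=\lambda^{-n}\nu(P_s^nf)>0$ for every non-zero $f\ge0$.

Suppose that $P_{s+\ii y}f=e^{\ii\phi}\lambda f$ with $f\ne0$ and $\phi$ real. The non-negative function $P_s|f|-\lambda|f|$ is annihilated by $\nu$, so it vanishes. Hence $|f|>0$, and equality in the triangle inequality gives
\[
e^{\ii\langle y,S_n\rangle}\frac{f(Q_n)}{|f(Q_n)|}=e^{\ii n\phi}\frac{f(q)}{|f(q)|}\quad\text{a.s. given }Q_0=q.
\]
Since $(S_N,Q_N)$ has a density, $y=0$. Step 3 now shows that $f/|f|$ is constant and $e^{\ii\phi}=1$. No eigenfunction for $\lambda$ has a zero, so the eigenspace is one-dimensional. A Jordan block is excluded by $\nu(h)>0$.

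\textbf{Step 5.} Tilt each transition by $A^sh(Q_1)/(\lambda h(Q_0))$. Under the new law, the cumulant generating function of $S_n$ at small complex $z$ is $n(\Lambda(s+z)-\Lambda(s))+O(1)$. Hence
\[
v^\top\nabla^2\Lambda(s)v=\lim_{n\to\infty}n^{-1}\operatorname{Var}\langle v,S_n\rangle .
\]
Given $Q_0,Q_N,Q_{2N},\dots$, the increments of $S$ over blocks of length $N$ are independent and have densities. For $v\ne0$ it follows that $\operatorname{Var}\langle v,S_{nN}\rangle$ is at least the tilted expectation of $\sum_{l<n}g(Q_{lN})$, for a measurable $g$ with $0<g\le1$. The $l$th term equals $\lambda^{-lN}P_s^{lN}(hg)(q)/h(q)$. By \eqref{eq:L1}, $P_s^N(hg)$ is a positive element of $\cB$, so these terms have a positive limit. This completes (c).

If (d) failed, convexity would give $\Lambda=0$ on the whole segment, contradicting (c).
\end{proof}

The chain $(Q_n)$ is Feller, so by \eqref{eq:drift} it has an invariant law $\pi$ with $\pi(V)<\infty$. This law is unique by Lemma \ref{lem:spec}(c). We work with the stationary solution
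\[
\sigma_i^2=\omega_i\sum_{n\ge0}\Pi_{i,n}^2,\qquad \Pi_{i,n}=A_{i,-1}\cdots A_{i,-n},
\]
which is finite by the next lemma. Note that $\sigma_i^2\ge\omega_i/(1-b_i)$. For $J\subset\{1,\dots,d\}$ put $s_J=\sum_{i\in J}s_ie_i$, and define
\[
D=\{s\in\Gamma\cap[0,\infty)^d:\lambda(s_J)<1\text{ whenever }s_J\neq0\}.
\]
By (A3) and Lemma \ref{lem:spec}(d), $xe_i\in D$ for $0<x<\alpha_i$.

\begin{Lemma}\label{lem:mom}
If $s\in D$, then $\E Z^s<\infty$, and $\E[V(Q)\sigma^{s'}]<\infty$ for every $s'\le s$.
\end{Lemma}

\begin{proof}
Since $\sigma_i^2\le C\sup_n(n+1)^2\Pi_{i,n}^2$, we have $\sigma_i^{s_i}\le C\sum_n(n+1)^{s_i}\Pi_{i,n}^{s_i}$ when $s_i>0$. Multiply these bounds. Each expectation $\E[V(Q)\prod_i\Pi_{i,n_i}^{s_i}]$ has the form $\pi(P_{s_{J_1}}^{l_1}\cdots P_{s_{J_k}}^{l_k}V)$, where $k\le d$, all $s_{J_j}$ are non-zero and $\sum_j l_j=\max_in_i$. It is therefore exponentially small in $\max_in_i$. This proves the claim for $s'=s$. The other claims follow because $\sigma_i$ is bounded below and $|\varepsilon_i|\le|\xi|$.
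\end{proof}

\subsection{Moments of one loss when another is large}

We now consider assets $1$ and $2$, and write $(z,w)$ for $ze_1+we_2$. For $0\le x\le\alpha_1$ with $x+\alpha_2<\bar s$ define
\begin{equation}\label{eq:beta}
\beta(x)=\max\{w\in[0,\alpha_2]:\lambda(x,w)\le1\}.
\end{equation}
This function is concave. If $0<x<\alpha_1$, then $\beta(x)>0$, and $(x,w)\in D$ for $0\le w<\beta(x)$. Put
\[
H_z(t)=\E[Z_1^z\1_{\{Z_2>t\}}] .
\]

\begin{Proposition}\label{prop:key}
Let $0<x<\alpha_1$ and $x+\alpha_2<\bar s$. The following hold as $t\to\infty$.
\begin{enumerate}
\item[(a)] $\Pr(Z_2>t)=ct^{-\alpha_2}(1+O(t^{-\delta}))$.
\item[(b)] There are functions $c_0,c_1,\theta$, holomorphic near $x$, such that $c_1(x)>0$ and, uniformly for complex $z$ near $x$,
\[
t^{\alpha_2}H_z(t)=\begin{cases}
c_1(z)+O(t^{-\delta}), & \lambda(x,\alpha_2)<1,\\[2pt]
c_1(z)\dfrac{t^{\theta(z)}-1}{\theta(z)}+c_0(z)+O(t^{-\delta}), & \lambda(x,\alpha_2)=1,\\[6pt]
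c_1(z)t^{\theta(z)}+O(t^{\theta(x)-\delta}), & \lambda(x,\alpha_2)>1 .
\end{cases}
\]
In the last two cases, $\theta$ is the solution of $\lambda(z,\alpha_2-\theta(z))=1$ with $\theta(x)=\alpha_2-\beta(x)$, and $\theta'(x),\theta''(x)>0$. The fraction is read as $\log t$ when $\theta(z)=0$.
\item[(c)] Let the innovations be light-tailed and fix $y_0>0$. Then, uniformly in $|y|\ge y_0$,
\[
t^{\beta(x)}H_{x+\ii y}(t)=\tilde c(y)+O(t^{-\delta}y^{-2}),
\]
where $\tilde c(y)=O(y^{-2})$, and $\tilde c=0$ if $\beta(x)<\alpha_2$.
\end{enumerate}
\end{Proposition}

\begin{proof}
\textbf{Step 1.} We derive a functional equation. For $(\re z,\re w)\in D$ put
\[
\mu_{z,w}(f)=\E[\sigma_1^z\sigma_2^wf(Q)],\qquad \varphi_{z,w}(q)=\E_q[(\varepsilon_1)_+^z(\varepsilon_2)_+^w].
\]
Then $M(z,w):=\E[Z_1^zZ_2^w]=\mu_{z,w}(\varphi_{z,w})$. For part (a) we take $z=0$ and omit the factors that belong to asset $1$.

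Let $\tilde\sigma_i=(\sigma_i^2-\omega_i)^{1/2}=A_{i,-1}\sigma_{i,-1}$ and $\Delta_i(z)=\sigma_i^z-\tilde\sigma_i^z$. Since $\tilde\sigma_i^2\ge b_i\sigma_i^2$, we have $|\Delta_i(z)|\le C|z|\sigma_i^{\re z-2}$. Stationarity gives $\mu_{z,w}(P_{z,w}f)=\E[\tilde\sigma_1^z\tilde\sigma_2^wf(Q)]$. Hence
\begin{equation}\label{eq:fe}
\begin{gathered}
\mu_{z,w}=\Psi_{z,w}\circ(I-P_{z,w})^{-1},\\
\Psi_{z,w}(f)=\E[\Delta_1(z)\sigma_2^wf(Q)]+\E[\tilde\sigma_1^z\Delta_2(w)f(Q)] .
\end{gathered}
\end{equation}
Put $w_0=\beta(x)$. We continue both factors to a tube
\[
T=\{(z,w):|\re z-x|<\delta,\ |\re w-w_0|<\delta\}.
\]

\textbf{Step 2.} We continue the resolvent. If $\lambda(x,w_0)<1$, the Neumann series shows that it is holomorphic and bounded in $T$.

Suppose $\lambda(x,w_0)=1$. By Lemma \ref{lem:spec}(d), $\partial_2\lambda(x,w_0)>0$. So $\lambda(z,g(z))=1$ has a holomorphic solution with $g(x)=w_0$, and $(g(z)-w)(I-P_{z,w})^{-1}$ is holomorphic in a neighborhood of $(x,w_0)$. Given any such neighborhood, for small $\delta$ the resolvent is holomorphic and bounded in the rest of $T$. This follows from Lemma \ref{lem:spec}(b) for large imaginary parts, and from Lemma \ref{lem:spec}(c) and compactness for the others. The same description holds at the point $(0,\alpha_2)$.

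Put $\theta=\alpha_2-g$. Lemma \ref{lem:spec}(d) also gives $\partial_1\lambda(x,w_0)>0$, so $\theta'(x)>0$. Differentiating $\Lambda(z,g(z))=0$ twice gives $\theta''(x)>0$, because the Hessian is positive definite.

\textbf{Step 3.} We continue $\Psi$. For small $\delta$, the point $(x+\delta,w_0+\delta-2)$ lies below a point of $D$. By Lemma \ref{lem:mom}, the second term of $\Psi$ is holomorphic in $T$ with norm $O(|w|)$. The same argument applies at $(0,\alpha_2)$, and for $z=0$ the first term is absent.

If $w_0<\alpha_2$, then $(x',w_0)\in D$ for $0<x'<x$. The first term is then holomorphic in $T$ with norm $O(|z|)$, for the same reason.

Now let $w_0=\alpha_2$. We claim that the first term, multiplied by $\alpha_2-w$, is holomorphic in $T$ with polynomial growth. The idea is to make $\sigma_1^2$ part of the state. Choose $r\in((x-1)_+,x)$ such that $r/2$ is not an integer. Put $k=\lceil r/2\rceil$ and $v_0=\omega_1/(1-b_1)$. Let $\cF$ be the Banach space of functions $F$ on $\cQ\times[v_0,\infty)$ whose derivatives $\partial_v^jF$, $0\le j\le k$, are continuous and satisfy
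\[
\|F\|_\cF=\max_{j\le k}[F]_j<\infty,\qquad [F]_j=\sup_{q,v}\frac{|\partial_v^jF(q,v)|}{V(q)v^{r/2-j}} .
\]
Define
\[
U_wF(q,v)=\E_q[A_2^wF(Q_1,\omega_1+A_1^2v)].
\]
Since $A_1^2v\le\omega_1+A_1^2v\le CA_1^2v$, these operators are uniformly bounded on $\cF$ and holomorphic in $w$ for $\re w$ near $\alpha_2$.

The polynomials in $v$ of degree less than $k$ with coefficients in $\cB$ form an invariant subspace. On it $U_w$ is triangular, with diagonal blocks $P_{2j,w}$, $0\le j<k$. Taking the Taylor polynomial at $v_0$ is a bounded projection onto this subspace. As $r/2-k>-1$, integration shows that $[\,\cdot\,]_k$ is equivalent to the quotient norm. After $n$ steps, $v$ is replaced by an affine function of $v$ with slope $(A_{1,0}\cdots A_{1,n-1})^2$ and positive intercept. Since $r/2-k<0$, differentiating $k$ times gives
\[
[U_w^nF]_k\le\|P_{r,\re w}^n\|\,[F]_k .
\]
By Lemma \ref{lem:spec}(d), $\lambda(r,\alpha_2)<1$ and $\lambda(2j,\alpha_2)<1$ for $0<j<k$. Thus $I-U_w$ is block triangular, and every diagonal block except $I-P_{0,w}$ has a uniformly bounded inverse for $|\re w-\alpha_2|<\delta$. By Step 2, $(\alpha_2-w)(I-U_w)^{-1}$ is holomorphic there, with norm $O(|w|)$.

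For $\re w<\alpha_2$, stationarity gives, as in Step 1,
\[
\E[\sigma_2^wF(Q,\sigma_1^2)]=\E\bigl[\Delta_2(w)\,\bigl((I-U_w)^{-1}F\bigr)(Q,\sigma_1^2)\bigr].
\]
By Lemma \ref{lem:mom}, $F\mapsto\E[\Delta_2(w)F(Q,\sigma_1^2)]$ is a holomorphic functional of norm $O(|w|)$ for $|\re w-\alpha_2|<\delta$. Now take $F(q,v)=f(q)(v^{z/2}-(v-\omega_1)^{z/2})$. This is holomorphic in $z$, with $\|F\|_\cF\le C(1+|z|)^{k+1}\|f\|$. The claim follows.

\textbf{Step 4.} The integrand of $\varphi_{z,w}(q)$ is homogeneous of degree $z+w$ in $\xi$. Repeated radial integration by parts and (A1) give $\|\varphi_{z,w}\|=O(|z+w|^{-j})$ for every $j$. For $z$ close to $x$, Mellin inversion therefore yields
\[
H_z(t)=\frac1{2\pi\ii}\int_{\re w=w_0-\delta/2}M(z,w)\,t^{-w}\,\frac{\mathrm dw}{w},
\]
and we may move the line to $\re w=w_0+\delta/2$. The new integral is $O(t^{-w_0-\delta/2})$.

In part (a) and in the first case of (b), we cross at most a simple pole at $\alpha_2$. In the third case we cross at most a simple pole at $g(z)$. In the second case we have, near $(x,\alpha_2)$,
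\begin{equation}\label{eq:two}
\frac{M(z,w)}{w}=\frac{B(z,w)}{(\alpha_2-w)(g(z)-w)}
\end{equation}
with $B$ holomorphic. The two poles contribute
\[
t^{-\alpha_2}\,\frac{B(z,g(z))\,t^{\theta(z)}-B(z,\alpha_2)}{\theta(z)} .
\]
This proves the expansions in (a) and (b). In the second case $c_1(z)=B(z,g(z))$.

For (c), note that $\|L(q)^{-1}\|^2\le C\tr q$. Integration by parts in $\varepsilon_1$ or $\varepsilon_2$ then gives, for every $j$,
\[
|\varphi_{z,w}(q)|\le C_j(1+\tr q)^{C_j}(1+|z|+|w|)^{-j}.
\]
The degree of growth in Step 3 does not depend on $m$, so we can choose first $j$ and then $m$ large. For $\re z=x$ and $|\operatorname{Im}z|\ge y_0$, the resolvent has no singularity in a sufficiently thin tube. The same shift of the line proves (c), with $\tilde c$ coming from the pole at $\alpha_2$ if there is one.

\textbf{Step 5.} The leading constants are non-negative, and we show that they do not vanish. Landau's theorem states that the Mellin transform of a positive measure is singular at its abscissa of convergence \cite[Chapter II, Theorem 5b]{Widder}. Since $\sigma_i\ge\sqrt{\omega_i}\max(1,\Pi_{i,n})$, for every $n$ we have
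\[
M(x,w)\ge c\max\bigl\{\pi(P_{x,w}^n\varphi_{x,w}),\ \pi(P_{0,w}^n\varphi_{x,w})\bigr\}.
\]
For $w$ slightly larger than $w_0$, one of $\lambda(x,w)$ and $\lambda(0,w)$ exceeds $1$. Lemma \ref{lem:spec}(c) then gives $M(x,w)=\infty$. So $w_0$ is a singularity, and the same argument applies for $x=0$. This settles (a) and the first and third cases of (b). Together with \eqref{eq:fe}, it also shows that
\begin{equation}\label{eq:marg}
(\alpha_2-w)\mu_{0,w}\to c_2\,\nu_{0,\alpha_2}\quad\text{in norm as }w\uparrow\alpha_2,\qquad c_2>0 .
\end{equation}

In the second case, suppose that $B(x,\alpha_2)=0$. Since $g'(x)\ne0$, the function $\ell(z)=\alpha_2B(z,\alpha_2)/(g(z)-\alpha_2)$ is then holomorphic at $x$. For real $z$ slightly smaller than $x$, \eqref{eq:two} gives
\[
\ell'(z)=\lim_{w\uparrow\alpha_2}(\alpha_2-w)\,\E[Z_1^z(\log Z_1)Z_2^w].
\]
The function $\psi(u)=u^z(\log u)_+$ is non-negative and non-decreasing, and $\psi(u)-C\le u^z\log u\le\psi(u)$. Moreover, $Z_1\ge\sqrt{\omega_1}\,\Pi_{1,n}(\varepsilon_1)_+$ and $Z_2\ge\sigma_{2,-n}\Pi_{2,n}(\varepsilon_2)_+$. Hence
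\[
\E[Z_1^z(\log Z_1)Z_2^w]\ge\mu_{0,w}\bigl(\partial_z[\omega_1^{z/2}P_{z,w}^n\varphi_{z,w}]\bigr)-C\,\E Z_2^w .
\]
Multiply by $\alpha_2-w$, let $w\uparrow\alpha_2$ using \eqref{eq:marg}, and then let $z\uparrow x$. With $s=(x,\alpha_2)$, the spectral decomposition of $P^n_{z,\alpha_2}$ gives
\[
\ell'(x)\ge n\,c_2\,\omega_1^{x/2}\,\partial_1\lambda(s)\,\nu_s(\varphi_s)\,\nu_{0,\alpha_2}(h_s)-C ,
\]
where $C$ does not depend on $n$. The coefficient of $n$ is positive, which is a contradiction.
\end{proof}

\section{Asymptotic behavior of the MES and the MME}\label{sec:asy}

\subsection{Asymptotic behavior of the MES}

\begin{Theorem}\label{thm:MES}
Let Assumption A hold. There are $c,\delta>0$ and $c'\in\R$ such that, as $p\downarrow0$:
\begin{enumerate}
\item[(a)] if $\lambda(1,\alpha_2)<1$, then $\MES(p)=c+O(p^\delta)$;
\item[(b)] if $\lambda(1,\alpha_2)=1$, then $\MES(p)=c\log(1/p)+c'+O(p^\delta)$;
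\item[(c)] if $\lambda(1,\alpha_2)>1$, then $\MES(p)=cp^{-\vartheta}(1+O(p^\delta))$, where $\vartheta=1-\beta(1)/\alpha_2$ is the unique solution in $(0,1)$ of $\lambda(1,\alpha_2(1-\vartheta))=1$.
\end{enumerate}
\end{Theorem}

\begin{proof}
The law of $Z_2$ has no atoms in $(0,\infty)$, so $\MES(p)=H_1(t_p)/p$ for small $p$. Proposition \ref{prop:key}(a) gives $t_p=Cp^{-1/\alpha_2}(1+O(p^\delta))$. Now apply Proposition \ref{prop:key}(b) with $x=z=1$, which (A3) permits.
\end{proof}

\begin{Remark}
Nothing in the proof changes if $(\varepsilon_1)_+$ is replaced by $(-\varepsilon_1)_+$ in the definition of $Z_1$. By subtraction, the MES of the signed loss $\sigma_1\varepsilon_1$ has expansions with the same orders of growth and of error. Its leading constant may have either sign or vanish.
\end{Remark}

To compare $\vartheta$ with \eqref{eq:three}, put
\[
\alpha_0=\liminf_{t\to\infty}\frac{-\log\Pr(Z_1>t,Z_2>t)}{\log t},\qquad
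\frac1\eta=\liminf_{t\to\infty}\frac{-\log\Pr(Z_1^{\alpha_1}>t,Z_2^{\alpha_2}>t)}{\log t}.
\]
These agree with the usual indices whenever the latter exist.

\begin{Corollary}\label{cor:wrong}
The losses $Z_1$ and $Z_2$ are asymptotically tail independent, with $\eta<1$. In case (c) of Theorem \ref{thm:MES} we have $\vartheta<1/\alpha_1$, and
\begin{align*}
\vartheta&>\frac{1+\alpha_2-\alpha_0}{\alpha_2} &&\text{unless }\beta'(1)=-1,\\
\vartheta&>1+\frac1{\alpha_1}-\frac1\eta &&\text{unless }\beta'(1)=-\alpha_2/\alpha_1 .
\end{align*}
\end{Corollary}

\begin{proof}
Lemma \ref{lem:mom} and Markov's inequality give, for $x$ near $1$,
\begin{equation}\label{eq:markov}
\alpha_0\ge x+\beta(x),\qquad \frac1\eta\ge\frac x{\alpha_1}+\frac{\beta(x)}{\alpha_2}.
\end{equation}
The point $(1,\alpha_2(1-1/\alpha_1))$ lies strictly between $(\alpha_1,0)$ and $(0,\alpha_2)$. By Lemma \ref{lem:spec}(d), $\beta(1)>\alpha_2(1-1/\alpha_1)$. This gives $\eta<1$ and $\vartheta<1/\alpha_1$. Taking $x=1$ in \eqref{eq:markov} gives the last two inequalities of the corollary with $\ge$. They are strict unless $x=1$ is a critical point of the respective right side.
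\end{proof}

\begin{Remark}
In case (c), weight the law of the losses by $Z_1\1_{\{Z_2>t\}}$. Proposition \ref{prop:key}(b) with $z=1+\ii y/\log t$ shows that $\log Z_1/\log t\to-\beta'(1)$ in probability under this law. So the MES is carried by outcomes with $Z_1=t^{-\beta'(1)+o(1)}$. The indices $\alpha_0$ and $\eta$ only describe the curves $Z_1=Z_2$ and $Z_1^{\alpha_1}=Z_2^{\alpha_2}$, which in general miss these outcomes.
\end{Remark}

The effect of several sources of distress on one component or a group is raised as a question at the end of \cite{DF}. The next theorem answers it for DCC-GARCH when distress is measured by a total loss. Groups are covered by summing over $i$. For all $i,j$ put
\[
\beta_{ij}=\max\{w\in[0,\alpha_j]:\lambda(e_i+we_j)\le1\},
\]
so that $\beta_{ii}=\alpha_i-1$.

\begin{Theorem}\label{thm:system}
Let $S=\sum_{j\in J}u_jZ_j$ with $J\ne\emptyset$ and $u_j>0$. Fix $i\le d$, and put $\alpha_*=\min_{j\in J}\alpha_j$ and $\beta_*=\min_{j\in J}\beta_{ij}$. Then there is $c>0$ such that
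\[
\E[Z_i\mid S>\VaR_{1-p}(S)]\sim c\,p^{-(1-\beta_*/\alpha_*)}\bigl(\log(1/p)\bigr)^{\iota}\qquad(p\downarrow0).
\]
Here $\iota=1$ if some $j\in J$ satisfies $\beta_{ij}=\beta_*$ and $\lambda(e_i+\alpha_je_j)=1$, and $\iota=0$ otherwise.
\end{Theorem}

\begin{proof}
Let $\Pr_i$ be the probability with density $Z_i/\E Z_i$. By Proposition \ref{prop:key}, $\Pr_i(Z_j>t)\sim c_jt^{-\beta_{ij}}$ with $c_j>0$, except that there is an extra factor $\log t$ if $\lambda(e_i+\alpha_je_j)=1$.

For $j\ne k$ let $s=e_i+\beta_{ij}e_j$ and $s'=e_i+\beta_{ik}e_k$. For every index set $I$ we have $\lambda(s_I),\lambda(s'_I)\le1$, and either $s_I\ne s_I'$ or $s_I=s'_I\in\{0,e_i\}$. By Lemma \ref{lem:spec}(d), the midpoint of $s$ and $s'$ lies in $D$. It remains there when its $j$th coordinate is slightly increased. Markov's inequality gives
\[
{\Pr}_i(Z_j>t,Z_k>t)=O(t^{-\beta_*-\delta})\qquad(j,k\in J,\ j\neq k).
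\]
If $S>t$, then either one summand exceeds $(1-\epsilon)t$ or two summands exceed $\epsilon t/d$. Together with Bonferroni's inequality, this yields $\Pr_i(S>t)\sim\sum_j\Pr_i(u_jZ_j>t)\sim ct^{-\beta_*}(\log t)^\iota$.

The same argument with $s=\alpha_je_j$ and $s'=\alpha_ke_k$ gives $\Pr(S>t)\sim Ct^{-\alpha_*}$. The result follows by division.
\end{proof}

\subsection{Asymptotic behavior of the MME}

In this subsection the innovations are light-tailed, and we take $\bar s>\alpha_1+\alpha_2$. Let $(x_*,w_*)$ maximize $x+w$ over the compact convex set
\[
\{(x,w)\in[0,\alpha_1]\times[0,\alpha_2]:\lambda(x,w)\le1\},
\]
and put $\kappa=x_*+w_*$. The maximizer is unique, because by Lemma \ref{lem:spec}(d) the midpoint of two maximizers would be an interior point.

\begin{Theorem}\label{thm:MME}
Let Assumption A hold with light-tailed innovations. As $p\downarrow0$:
\begin{enumerate}
\item[(a)] if $x_*<1$, then $\MME(p)\sim\MES(p)$;
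\item[(b)] if $1<x_*<\alpha_1$ and $w_*<\alpha_2$, then $\MME(p)\sim c\,p^{-(1+\alpha_2-\kappa)/\alpha_2}(\log(1/p))^{-1/2}$;
\item[(c)] if $1<x_*<\alpha_1$ and $w_*=\alpha_2$, or if $x_*=\alpha_1$ and $0<w_*<\alpha_2$, then $\MME(p)\sim c\,p^{-(1+\alpha_2-\kappa)/\alpha_2}$.
\end{enumerate}
In (b) and (c) the constant $c$ is positive.
\end{Theorem}

\begin{proof}
Put $I(t)=\E[(Z_1-t)_+\1_{\{Z_2>t\}}]$, so that $\MME(p)=I(t_p)/p$. Write $\tau=\log t$.

(a) Take $x\in(x_*,1)$. Then $x+\beta(x)>1+\beta(1)$ by concavity. By Proposition \ref{prop:key}(b),
\[
0\le H_1(t)-I(t)\le t^{1-x}H_x(t)=O(t^{1-x-\beta(x)}\tau)=o(H_1(t)).
\]

(b) Let $x=x_*$ and $z=x+\ii y$. Mellin inversion gives
\begin{equation}\label{eq:inv}
I(t)=\frac1{2\pi}\int_\R\frac{t^{1-z}H_z(t)}{z(z-1)}\dd y .
\end{equation}
The third case of Proposition \ref{prop:key}(b) applies, and optimality gives $\theta'(x)=1$. Fix a small $y_0$. By Proposition \ref{prop:key}(c), the range $|y|\ge y_0$ contributes $O(t^{1-\kappa-\delta})$. For $|y|<y_0$,
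\[
t^{1-z}H_z(t)=t^{1-\kappa}\Bigl[c_1(z)\exp\bigl(-\tfrac12\tau\theta''(x)y^2+O(\tau|y|^3)\bigr)+O(t^{-\delta})\Bigr].
\]
Substituting $y=u/\sqrt\tau$ and using dominated convergence, we obtain
\[
I(t)\sim\frac{c_1(x)}{x(x-1)\sqrt{2\pi\theta''(x)}}\;t^{1-\kappa}\tau^{-1/2}.
\]

(c) First let $w_*=\alpha_2$. Optimality forces $\lambda(x,\alpha_2)=1$ and $\theta'(x)\ge1$ at $x=x_*$. Insert Proposition \ref{prop:key}(b) and (c) in \eqref{eq:inv}. The terms with $c_0$ and $\tilde c$ vanish in the limit by the Riemann--Lebesgue lemma. Thus
\[
t^{\kappa-1}I(t)=\frac1{2\pi}\int_{-y_0}^{y_0}\frac{c_1(z)}{z(z-1)\theta(z)}\bigl(e^{\tau\theta(z)}-1\bigr)e^{-\ii\tau y}\dd y+o(1).
\]
The fraction equals $c_3/(\ii y)$ plus a bounded function, where $c_3=c_1(x)/(x(x-1)\theta'(x))>0$. Since $|e^{\tau\theta(z)}|\le e^{-c\tau y^2}$, the bounded part contributes $o(1)$, by dominated convergence and the Riemann--Lebesgue lemma. In the singular part we replace $\theta$ by its Taylor polynomial of second order. The cost is $O(\int\tau y^2e^{-c\tau y^2}\dd y)=o(1)$. What remains is
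\[
\frac{c_3}{2\pi}\int_{-y_0}^{y_0}\frac{e^{-\tau\theta''(x)y^2/2}\sin\bigl(\tau(\theta'(x)-1)y\bigr)+\sin(\tau y)}{y}\dd y .
\]
This tends to $c_3$ if $\theta'(x)>1$, and to $c_3/2$ if $\theta'(x)=1$.

Now let $x_*=\alpha_1$. Apply Proposition \ref{prop:key} with the assets exchanged, at the exponent $w_*$. Its second case applies, and optimality again gives $\theta'(w_*)\ge1$. Integrating the expansions over thresholds in $(t,\infty)$ shows that $t^{\alpha_1-1}\E[Z_2^z(Z_1-t)_+]$ has expansions of the same form, with $c_1/(\alpha_1-1-\theta)$ in place of $c_1$. Finally, with $z=w_*+\ii y$,
\[
I(t)=\frac1{2\pi}\int_\R\E[Z_2^z(Z_1-t)_+]\,\frac{t^{-z}}{z}\dd y,
\]
and the preceding computation applies.
\end{proof}

\begin{Remark}
In case (b), replacing the kernel in \eqref{eq:inv} by $(ut)^{-z}/z$ gives
\[
\Pr(Z_1>ut,Z_2>t)\sim c\,u^{-x_*}t^{-\kappa}(\log t)^{-1/2}.
\]
So $\kappa=\alpha_0$, and the logarithmic factor is the one found in \cite{DM} for iid coefficients. The function $u^{-x_*}$ is integrable at infinity but not at zero. This is why the exponent of \cite{DF} is correct here for the MME, but not for the MES.
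\end{Remark}

\subsection{Illustrative models and examples}

\begin{Example}[Gaussian and Student innovations]\label{ex:t}
If $\xi$ is spherically symmetric, the law of $\varepsilon_i$ given $Q$ does not depend on $Q$. Then $\alpha_i$ is the positive root of $\E A_i^{\alpha_i}=1$. For Gaussian $\xi$, Assumption A therefore holds exactly when $\E A_i<1$ for all $i$.

Let $\xi$ have a multivariate Student law with $\gamma$ degrees of freedom. By H\"older's inequality, Assumption A holds if all $\alpha_i>1$ and there is $\bar s\in(1+\max_i\alpha_i,\gamma)$ with
\[
b^{(\gamma-\bar s)/2}\max_i\E A_i^{\bar s}<1 .
\]
For instance, take $\gamma=10$, unit variances, $a_i^\pm=0.1$ and $b_i=0.9$. Then $\alpha_i=2$ and $\E A_i^4=1.03$, so every $b\le0.99$ and every $a\ge0$ are allowed. These innovations are tail dependent, but by Corollary \ref{cor:wrong} the losses are not.
\end{Example}

In the next two examples $d=2$ and $\xi$ is standard Gaussian. Both assets have $a_i^\pm=a_0$, $b_i=b_0$ and tail index $\alpha>1$.

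\begin{Example}[A critical correlation]
Let $a=0$, with constant correlation $\rho\ge0$. Then $\lambda(1,\alpha)=\E[f(\varepsilon_1)g(\varepsilon_2)]$ for even functions $f,g$ that increase on $(0,\infty)$. Its derivative in $\rho$ is $\E[f'(\varepsilon_1)g'(\varepsilon_2)]$, which is positive for $\rho>0$. The values at $\rho=0$ and $\rho=1$ are $\E A_1<1$ and $\E A_1^{1+\alpha}>1$. Hence there is a unique $\rho_c\in(0,1)$ such that the regimes of Theorem \ref{thm:MES} occur for $\rho<\rho_c$, $\rho=\rho_c$ and $\rho>\rho_c$.

Let $a_0\downarrow0$, with $b_0$ adjusted to keep $\alpha$ fixed. A Taylor expansion gives
\[
4\Lambda(x,w)/a_0^2\to x^2+2\rho^2xw+w^2-\alpha(x+w).
\]
Thus $\rho_c^2\to(1-1/\alpha)/2$, and above this threshold
\[
\vartheta\to1-\frac{\alpha-2\rho^2+\sqrt{(\alpha-2\rho^2)^2+4(\alpha-1)}}{2\alpha},\qquad\alpha_0\to\frac{2\alpha}{1+\rho^2},
\]
the latter when $\alpha>1+\rho^2$. For $\alpha=3$ the critical correlation tends to $0.577$. At $\rho=0.7$ the true exponent tends to $0.084$, while the exponents in \eqref{eq:three} tend to $0.333$, $-0.009$ and $-0.009$. For small $a_0$ the MES then tends to infinity while the MME tends to zero.

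The first and third regimes persist for small $a>0$, with $b$ and $Q_*$ fixed. To see this, put $f_\pm(q)=\exp(\pm K\tr(q-Q_*))$ and let $\lambda_0$ be the value of $\lambda(s)$ at $a=0$. Then
\[
P_sf_\pm(q)/f_\pm(q)=e^{\mp K(1-b)\tr(q-Q_*)}\,\E_q\bigl[A^se^{\pm Ka|\varepsilon|^2}\bigr].
\]
Given $\epsilon>0$, choose first $K$ large and then $a$ small. This gives $P_sf_+\le(\lambda_0+\epsilon)f_+$ and $P_sf_-\ge(\lambda_0-\epsilon)f_-$. As $f_-\le1\le f_+$, we obtain $|\lambda(s)-\lambda_0|\le\epsilon$.
\end{Example}

\begin{Example}[Contagion without correlation]
Let $\Omega=\omega I$ and $\alpha>2$. By symmetry the two returns are uncorrelated, and for $a=0$ they are independent. Now fix $a>0$ and let $\omega,b\downarrow0$. As long as all $|\varepsilon_{i,l}|$ stay in $[\epsilon,1/\epsilon]$, the chain started at $Q_*$ satisfies $Q_{n+1}=a\varepsilon_n\varepsilon_n^\top+O(\omega+b)$. Its correlation is then close to $\pm1$. Restricting $P_s^n1$ to this event and finally letting $\epsilon\downarrow0$ gives
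\[
\liminf_{\omega,b\downarrow0}\lambda(1,w)\ge\E A_1^{1+w}.
\]
The right side exceeds $1$ for $w>\alpha-1$. With Corollary \ref{cor:wrong}, this shows that $\vartheta\to1/\alpha$. The dynamics of the correlation alone can thus bring the exponent arbitrarily close to that of comonotone losses.
\end{Example}

\section{Estimation of the MES}\label{sec:est}

We observe $(Z_{1,l},Z_{2,l})$, $l=1,\dots,n$, from the stationary process.

\subsection{Empirical estimator}

Let $Z^{(2)}_{(k:n)}$ be the $k$th largest of $Z_{2,1},\dots,Z_{2,n}$. As in \cite{DF}, put
\[
\widehat{\MES}_{\mathrm{emp},n}(k/n)=\frac1k\sum_{l=1}^nZ_{1,l}\1_{\{Z_{2,l}>Z^{(2)}_{(k:n)}\}} .
\]

\begin{Proposition}\label{prop:emp}
Let $\zeta_0=(1-1/\alpha_1)/2$, $0<\zeta<\zeta_0$ and $k=\lceil n^{1-\zeta}\rceil$. Then, for some $\delta>0$,
\[
\widehat{\MES}_{\mathrm{emp},n}(k/n)=\MES(n^{-\zeta})\,(1+O_P(n^{-\delta})).
\]
\end{Proposition}

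\begin{proof}
\textbf{Step 1.} Let $F:\R^2\to\R$ be bounded by $K$, with Lipschitz constant at most $2K$, and put $F_l=F(Z_{1,l},Z_{2,l})$. We claim that $|\operatorname{Cov}(F_0,F_l)|\le CK^2e^{-\delta l}$.

Restart the volatilities from $0$ at time $l'=\lceil l/2\rceil$, and call the resulting variable $F_l'$. This changes $\sigma_{i,l}$ by at most $\sigma_{i,l'}A_{i,l'}\cdots A_{i,l-1}$. The mean of this bound is exponentially small in $l$, by Lemma \ref{lem:mom} and $\lambda(e_i)<1$. Hence $\E|F_l-F_l'|\le CKe^{-\delta l}$. The conditional mean of $F_l'$ given the past before time $l'$ is $u(Q_{l'})$, where $u$ is continuous and $|u|\le K$. By Lemma \ref{lem:spec}(c), $|P_0^{l'-1}u(Q_1)-\pi(u)|\le CKe^{-\delta l}V(Q_1)$. This proves the claim. The sample mean of the $F_l$ therefore has variance $O(K^2/n)$.

\textbf{Step 2.} Put $\widehat H(t)=n^{-1}\sum_lZ_{1,l}\1_{\{Z_{2,l}>t\}}$. Truncating $Z_1$ at $K=n^{1/(2\alpha_1)}$ causes a mean error of $O(K^{1-\alpha_1})=O(n^{-\zeta_0})$. We bound the indicator from above and below by piecewise linear functions and apply Step 1. For any deterministic sequence of thresholds this gives
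\[
H_1(t+1)-O_P(n^{-\zeta_0})\le\widehat H(t)\le H_1(t-1)+O_P(n^{-\zeta_0}).
\]
The same bounds hold for the empirical tail of $Z_2$, with error $O_P(n^{-1/2})$.

Let $t=t_{n^{-\zeta}}$, which is of order $n^{\zeta/\alpha_2}$, and put $t^\pm=t(1\pm n^{-\delta})$. For small $\delta$, Proposition \ref{prop:key}(a) shows that $t^-\le Z^{(2)}_{(k:n)}\le t^+$ with probability tending to one. By Proposition \ref{prop:key}(b), $H_1(t^\pm\pm1)=H_1(t)(1+O(n^{-\delta}))$ and $H_1(t)\ge cn^{-\zeta}$. Since $\widehat H$ is monotone and $\zeta<\zeta_0$, the result follows.
\end{proof}

\subsection{An estimator for extreme levels}

Consider an estimator that extrapolates from the level $n^{-\zeta}$ of Proposition \ref{prop:emp} with an exponent converging in probability to $\vartheta'$. In case (c) of Theorem \ref{thm:MES}, its ratio to $\MES(1/n)$ is $n^{(1-\zeta)(\vartheta'-\vartheta)+o_P(1)}$. By Corollary \ref{cor:wrong}, the choices \eqref{eq:three} are in general wrong by a power of $n$.

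The remedy is to estimate the exponent from the MES itself. This works because its expansion has a polynomially small remainder, whereas the joint tail may carry a logarithmic factor. Fix $0<\zeta<\zeta_0/2$; if $\alpha_1\ge2$, one may take $\zeta=1/10$. Put
\[
\widehat E_j=\widehat{\MES}_{\mathrm{emp},n}\bigl(\lceil n^{1-j\zeta}\rceil/n\bigr)\quad(j=1,2),\qquad \ell_p=\frac{\log(1/p)}{\zeta\log n}-1,
\]
and define
\[
\widehat{\MES}_n(p)=\begin{cases}
\widehat E_1+\ell_p(\widehat E_2-\widehat E_1), & \text{if }3/2<\widehat E_2/\widehat E_1<3,\\[2pt]
\widehat E_1(\widehat E_2/\widehat E_1)^{\ell_p}, & \text{otherwise.}
\end{cases}
\]
The second line is an extrapolation in the manner of Weissman \cite{Weissman}.

\begin{Theorem}\label{thm:est}
Let Assumption A hold. In each of the three regimes there is $\delta>0$ such that
\[
\sup_{\exp(-n^\delta)\le p\le n^{-\zeta}}\Biggl|\frac{\widehat{\MES}_n(p)}{\MES(p)}-1\Biggr|=O_P(n^{-\delta}).
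\]
Moreover, $\widehat E_2/\widehat E_1$ identifies the regime: it tends in probability to $1$, $2$ and $\infty$ in cases (a), (b) and (c) of Theorem \ref{thm:MES}.
\end{Theorem}

\begin{proof}
We combine Theorem \ref{thm:MES} with Proposition \ref{prop:emp}, and choose $\delta$ small.

In cases (a) and (c), with $\vartheta=0$ in case (a), we have $\log\widehat E_j=\log c+j\vartheta\zeta\log n+O_P(n^{-2\delta})$. So $\widehat E_2/\widehat E_1$ has the stated limit, and the second line of the definition applies with probability tending to one. Then, uniformly in $p\le n^{-\zeta}$,
\[
\log\widehat{\MES}_n(p)=\log\MES(p)+O_P\bigl((1+\ell_p)n^{-2\delta}\bigr).
\]
In the stated range $1+\ell_p=O(n^\delta)$, which gives the result.

In case (b), $\widehat E_j=cj\zeta\log n+c'+O_P(n^{-2\delta})$. The ratio tends to $2$, so the first line applies. It gives $\widehat{\MES}_n(p)=c\log(1/p)+c'+O_P((1+\ell_p)n^{-2\delta})$, as required.
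\end{proof}

\section{Conclusion}\label{sec:concl}

In the DCC-GARCH model, contagion in the sense of an unbounded MES occurs exactly when $\lambda(1,\alpha_2)\ge1$. Its strength is determined by the curve $\lambda=1$ at the point whose first coordinate is $1$. Hidden regular variation looks at a different point of that curve and in general understates the MES, while tail dependence overstates it. The MES can nevertheless be extrapolated consistently without knowledge of the parameters.

Several questions remain open. Theorem \ref{thm:MME} omits the configurations $x_*=1$ and $(x_*,w_*)\in\{(\alpha_1,0),(\alpha_1,\alpha_2)\}$. We have not treated heavy-tailed innovations that violate (A2), or direct spillovers between the volatilities. Theorem \ref{thm:est} is an asymptotic statement for a fixed model. Its rate is not optimized, it is not uniform near the transition, and its finite sample performance remains to be studied.

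\begin{thebibliography}{99}\small
\bibitem{BE} C. Brownlees and R. F. Engle. SRISK: a conditional capital shortfall measure of systemic risk. \emph{Rev. Financ. Stud.} 30 (2017), 48--79.
\bibitem{BDGHU} D. Buraczewski, E. Damek, Y. Guivarc'h, A. Hulanicki and R. Urban. Tail-homogeneity of stationary measures for some multidimensional stochastic recursions. \emph{Probab. Theory Related Fields} 145 (2009), 385--420.
\bibitem{CEHZ} J.-J. Cai, J. H. J. Einmahl, L. de Haan and C. Zhou. Estimation of the marginal expected shortfall: the mean when a related variable is extreme. \emph{J. R. Stat. Soc. Ser. B} 77 (2015), 417--442.
\bibitem{CM} J.-J. Cai and E. Musta. Estimation of the marginal expected shortfall under asymptotic independence. \emph{Scand. J. Stat.} 47 (2020), 56--83.
\bibitem{dCLNP} C. de Calan, J. M. Luck, T. M. Nieuwenhuizen and D. Petritis. On the distribution of a random variable occurring in 1D disordered systems. \emph{J. Phys. A} 18 (1985), 501--523.
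\bibitem{Coll} J. F. Collamore. Random recurrence equations and ruin in a Markov-dependent stochastic economic environment. \emph{Ann. Appl. Probab.} 19 (2009), 1404--1458.
\bibitem{Damek} E. Damek. Stochastic recurrence equation with diagonal matrices. arXiv:2106.11243.
\bibitem{DM} E. Damek and S. Mentemeier. Hidden regular variation for stochastic recursions with diagonal matrices. arXiv:2510.23130.
\bibitem{DF} B. Das and V. Fasen. Risk contagion under regular variation and asymptotic tail independence. arXiv:1603.09406; \emph{J. Multivariate Anal.} 165 (2018), 194--215.
\bibitem{DF2} B. Das and V. Fasen-Hartmann. Hidden regular variation, copula models, and the limit behavior of conditional excess risk measures. arXiv:1802.01936.
\bibitem{Engle} R. F. Engle. Dynamic conditional correlation. \emph{J. Bus. Econom. Statist.} 20 (2002), 339--350.
\bibitem{FM} J.-D. Fermanian and H. Malongo. On the stationarity of dynamic conditional correlation models. \emph{Econometric Theory} 33 (2017), 636--663.
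\bibitem{GJR} L. R. Glosten, R. Jagannathan and D. E. Runkle. On the relation between the expected value and the volatility of the nominal excess return on stocks. \emph{J. Finance} 48 (1993), 1779--1801.
\bibitem{Goldie} C. M. Goldie. Implicit renewal theory and tails of solutions of random equations. \emph{Ann. Appl. Probab.} 1 (1991), 126--166.
\bibitem{Kato} T. Kato. \emph{Perturbation Theory for Linear Operators}, 2nd ed. Springer, 1976.
\bibitem{Kesten} H. Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.} 131 (1973), 207--248.
\bibitem{KM} I. Kontoyiannis and S. P. Meyn. Spectral theory and limit theorems for geometrically ergodic Markov processes. \emph{Ann. Appl. Probab.} 13 (2003), 304--362.
\bibitem{KS} R. Kulik and P. Soulier. Heavy tailed time series with extremal independence. \emph{Extremes} 18 (2015), 273--299.
\bibitem{LT} A. W. Ledford and J. A. Tawn. Statistics for near independence in multivariate extreme values. \emph{Biometrika} 83 (1996), 169--187.
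\bibitem{MW} S. Mentemeier and O. Wintenberger. Asymptotic independence ex machina: extreme value theory for the diagonal SRE model. arXiv:1907.10379; \emph{J. Time Series Anal.} 43 (2022).
\bibitem{Roit} A. Roitershtein. One-dimensional linear recursions with Markov-dependent coefficients. \emph{Ann. Appl. Probab.} 17 (2007), 572--608.
\bibitem{Weissman} I. Weissman. Estimation of parameters and large quantiles based on the $k$ largest observations. \emph{J. Amer. Statist. Assoc.} 73 (1978), 812--815.
\bibitem{Widder} D. V. Widder. \emph{The Laplace Transform}. Princeton University Press, 1941.
\end{thebibliography}

\end{document}
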